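# A Short Optimality Proof for Fast Marching Trees under Clohessy-Wiltshire-Hill Dynamics, with a Correction for Lazy Collision Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a corrected form of the theorem of Starek, Schmerling, Maher, Barbee, and Pavone on the Fast Marching Tree (FMT\*) algorithm under impulsive Clohessy-Wiltshire-Hill (CWH) dynamics. Their theorem asserts that, on low-dispersion samples, the propellant cost returned by FMT\* is asymptotically no larger than that of any trajectory with positive obstacle clearance. Its proof takes for granted that cheap edges ending near such a trajectory are collision-free. We show by example that the statement is false without this property. We then prove it (i) for the unchanged algorithm when the property holds, and (ii) without the property when one retry is allowed after a failed collision check. As in the original analysis, edges are checked against a state-space obstacle region and last less than one orbit. The goal is a sampled state or a region with dense interior. The proof counts waypoints instead of adding up their costs. It also lowers the scale that the cost threshold must dominate from $n^{-1/(3d)}$ to $n^{-1/(2d)}$, for $n$ samples in dimension $d$.

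## I. Introduction

Sampling-based planners build a trajectory by joining sampled states with simple local maneuvers. Their main guarantee is that the returned cost approaches the optimum as the samples become dense. For FMT\*, this was established for geometric problems in [2], for driftless systems in [3], for linear systems with a mixed time and energy cost in [4], and for deterministic samples in [5]. Variants of the algorithm are analyzed in [6, 7].

Starek et al. [1] treat impulsive spacecraft maneuvers near a circular orbit, where only propellant is charged. Their proof combines eigenvalue bounds for an impulse Gramian, a two-case perturbation lemma, and a waypoint construction that tracks accumulated position drift. A four-case induction adapted from [3] then compares FMT\* with the summed cost of the waypoints.

The aim of this paper is to replace that argument with a count. Every node that FMT\* attaches costs at most one threshold $\bar J$ more than the cheapest frontier node. A chain of $K$ usable edges therefore forces a solution of cost at most $K\bar J$. To obtain a chain with $K\bar J$ close to the reference cost, we smooth the reference control to a continuous $u$ and cut it into pieces on which $\int(\|u\|+\epsilon)\,dt$ is just below $\bar J$. One Taylor expansion then handles burns and coasts alike. No Gramian, drift bookkeeping, or triangle inequality for the steering cost is needed.

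**The theorem of [1] cannot be proved exactly as printed.** Case 3 of its induction infers from clearance that the whole neighborhood of a waypoint is collision-free. Since coasting is free, however, a neighbor can lie far upstream, behind an obstacle. Appendix B shows that such neighbors can defeat the algorithm. We prove the conclusion of [1] under the neighborhood property that its proof uses, and also without that property after a one-line change to the algorithm.

Several ingredients have precedents. The closest is [5, Theorems 1 and 2], where the cost of a roadmap path is bounded by its number of edges times the connection radius. The passage to FMT\* there still uses the comparison argument of [2]. The one-threshold bound on a new node appears within one case of the inductions in [1, 6]. Charging for time as well as effort is the cost model of [4]; here it is only a proof device. The blocking of a good parent by an obstructed one is described in [2, Sec. 3.2]. Trying another parent after a failed check is common practice (e.g., [7, Algorithm 7]), as are smoothing impulses and correcting endpoints with a polynomial.

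Section II states the problem, and Section III presents the algorithm and its analysis. Appendix A proves two short lemmas. Appendix B contains the counterexample, which the main proof does not use.

## II. Problem Formulation

### A. System Dynamics and Cost Functional

The state $x=(q,\dot q)\in\mathbb R^d$ consists of the relative position and velocity. With mean motion $\omega$, the CWH equations for $d=6$ are

$$
\ddot q=A_1q+A_2\dot q+u,\qquad
A_1=\begin{bmatrix}3\omega^2&0&0\\0&0&0\\0&0&-\omega^2\end{bmatrix},\quad
A_2=\begin{bmatrix}0&2\omega&0\\-2\omega&0&0\\0&0&0\end{bmatrix}. \tag{1}
$$

The planar case $d=4$ omits the third coordinate. In first-order form, $\dot x=Ax+Bu$ with $Bu=(0,u)$. The eigenvalues of $A$ are $0$ and $\pm i\omega$, and

$$
e^{As}B=\begin{bmatrix}sI+O(s^2)\\ I+O(s)\end{bmatrix}\qquad\text{as } s\to0. \tag{2}
$$

An *impulsive trajectory* on $[0,L]$, $L>0$, coasts ($u=0$) except at times $0\le\tau_1\le\dots\le\tau_N\le L$, when burns change the state by $B\Delta v_1,\dots,B\Delta v_N$. Its cost is $\sum_i\|\Delta v_i\|$. All norms are Euclidean.

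### B. Boundary Conditions and Obstacle Avoidance

A trajectory is *collision-free* if it lies in the free space $\mathcal X_{\rm free}$. It is *feasible* if it also starts at $x_{\rm init}$ and ends in the goal region $\mathcal X_{\rm goal}$.

We use the conventions on which the analysis in [1] relies. The segment of velocities swept by a burn is part of the trajectory, and states outside the planning domain are not free. Further mission constraints enter only through $\mathcal X_{\rm free}$.

**Definition 1 (Strong $\delta$-Clearance).** A trajectory has *strong $\delta$-clearance*, $\delta>0$, if every state within distance $\delta$ of it belongs to $\mathcal X_{\rm free}$.

## III. Planning Algorithm and Theoretical Characterization

### A. The Steering Problem

Fix $0<T_{\max}<2\pi/\omega$. The two-impulse steering cost is

$$
J(y,y')=\min\left\{\|a\|+\|b\| \;:\; e^{AT}(y+Ba)+Bb=y',\ \ 0\le T\le T_{\max}\right\}, \tag{3}
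$$

with $J=\infty$ if no such maneuver exists. The *edge* from $y$ to $y'$ is a minimizing maneuver, with ties broken arbitrarily. We only use edges whose costs tend to zero, so a fixed bound on burn magnitude would have no effect.

The minimizing duration need not be small, so we record that an edge between nearby states cannot wander.

**Lemma 1 (Locality of Steering).** *There is a constant $C$ such that every edge from $y$ to $y'$ stays within distance $C\left(\|y'-y\|+J(y,y')\right)$ of $y$.*

The proof is in Appendix A.

### B. Algorithm

The inputs are a set $S_n\subset\mathcal X_{\rm free}$ of $n$ samples containing $x_{\rm init}$, and a cost threshold $\bar J$. Each sample is *unvisited*, *open*, or *closed*. The open and closed samples form the tree, and $c$ denotes the cost-to-come in that tree.

**Algorithm 1 (FMT\*).** Open $x_{\rm init}$ with $c(x_{\rm init})=0$, and repeat:

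1. If no node is open, return $J_n=\infty$. Otherwise let $z$ be an open node of least cost. If $z\in\mathcal X_{\rm goal}$, return its path and $J_n=c(z)$.
2. For each unvisited $x$ with $J(z,x)<\bar J$:
   - Among the open $p$ with $J(p,x)<\bar J$, select one minimizing $c(p)+J(p,x)$. If its edge to $x$ is collision-free, attach $x$ with $c(x)=c(p)+J(p,x)$.
   - *(Optional retry.)* If that check fails but the edge from $z$ to $x$ is collision-free, attach $x$ with $c(x)=c(z)+J(z,x)$.
3. Open the newly attached nodes and close $z$.

Without the retry, this is the algorithm of [1]. As in [2], a sample that is not attached stays unvisited. In both versions $z$ is itself a candidate parent, so every node $x$ attached during the iteration satisfies

$$
c(x)<c(z)+\bar J. \tag{4}
$$

### C. Theoretical Characterization

**Definition 2 (Dispersion).** The *dispersion* of $S_n$ is $D(S_n)=\sup_{x\in\mathcal X_{\rm free}}\min_{y\in S_n}\|x-y\|$.

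The following hypotheses hold throughout this subsection.

- **(H1)** $x^*$ is a feasible impulsive trajectory on $[0,L]$ with cost $J^*$ and strong $\delta$-clearance.
- **(H2)** $D(S_n)\le\gamma n^{-1/d}$ for a constant $\gamma$, and $\bar J=\bar J(n)$ satisfies $\bar J\to0$ and $n^{1/(2d)}\bar J\to\infty$. In particular, $D(S_n)=o(\bar J^2)$.
- **(H3)** The final state of $x^*$ lies in every $S_n$, or in the closure of the interior of $\mathcal X_{\rm goal}$.

Hypothesis (H2) is weaker than its counterpart in [1], which requires $n^{1/(3d)}\bar J\to\infty$. Hypothesis (H3) makes explicit that the samples reach the goal. It covers both terminal conditions of [1]: a single goal state, which must be a sample for any path to be returned, and a product of tolerance balls.

**Lemma 2 (Continuous-Thrust Approximation).** *For every $\epsilon>0$ there is a continuous control $u$ on $[0,L]$ with $\int_0^L\|u\|\,dt\le J^*+\epsilon$ whose trajectory $x(t)$ from $x_{\rm init}$ stays within $\delta/2$ of $x^*$. Its endpoint is either a goal state lying in every $S_n$ or an interior point of $\mathcal X_{\rm goal}$.*

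The proof is in Appendix A. We first find a chain of few waypoints, and then show that their number bounds the cost returned by FMT\*.

**Theorem 1 (Existence of Few Waypoints).** *Assume (H1)–(H3), and let $\epsilon>0$. For all large $n$ there are samples $y_0=x_{\rm init},y_1,\dots,y_K$, with $y_K\in\mathcal X_{\rm goal}$, such that each edge from $y_k$ to $y_{k+1}$ costs less than $\bar J$ and stays within $\delta$ of $x^*$, and*

$$
K\bar J\le J^*+\epsilon(1+L)+\bar J. \tag{5}
$$

*Proof.* Take $u$ and $x$ from Lemma 2, and set

$$
W=\int_0^L(\|u\|+\epsilon)\,dt,\qquad K=\lceil W/\bar J\,\rceil .
$$

Then (5) holds. Choose $0=t_0<\dots<t_K=L$ so that each $[t_k,t_{k+1}]$ contributes $W/K$ to the integral, and let $y_k$ be a sample nearest to $x(t_k)$. Then $y_0=x_{\rm init}$, and $y_K\in\mathcal X_{\rm goal}$ for large $n$.

Fix $k$, and write $T=t_{k+1}-t_k$ and $u_k=u(t_k)$. The estimates below hold as $n\to\infty$, uniformly in $k$. For large $n$ we have $\bar J/2\le W/K\le\bar J$. Since $\|u\|+\epsilon$ lies between two positive constants, $T=\Theta(\bar J)$. Hence $T\le T_{\max}$ for large $n$, and $D(S_n)=o(T^2)$. By (2) and the uniform continuity of $u$,

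$$
y_{k+1}-e^{AT}y_k=\int_0^Te^{A(T-s)}B\,u(t_k+s)\,ds+o(T^2)
=\begin{bmatrix}\tfrac12T^2u_k+o(T^2)\\[2pt] Tu_k+o(T)\end{bmatrix}.
$$

We solve $e^{AT}Ba+Bb=y_{k+1}-e^{AT}y_k$. The position block $TI+O(T^2)$ of $e^{AT}B$ is invertible, so the position rows give $a=\tfrac12Tu_k+o(T)$. The velocity rows then give $b=\tfrac12Tu_k+o(T)$. Therefore, for large $n$,

$$
J(y_k,y_{k+1})\le T\|u_k\|+o(T)<\int_{t_k}^{t_{k+1}}(\|u\|+\epsilon)\,dt\le\bar J .
$$

Finally, $\|y_{k+1}-y_k\|=O(T)$, so by Lemma 1 the edge stays within $O(\bar J)$ of $x(t_k)$. For large $n$ it is therefore within $\delta$ of $x^*$. ∎

The next definition names the property that [1] infers from clearance.

**Definition 3 (Clear Neighborhoods).** The trajectory $x^*$ has *clear neighborhoods* if, for some $\delta'>0$, every edge between free states that costs less than $\delta'$ and ends within $\delta'$ of $x^*$ is collision-free.

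**Theorem 2 (Asymptotic Performance of FMT\*).** *Assume (H1)–(H3). Suppose that (i) $x^*$ has clear neighborhoods, or (ii) Algorithm 1 uses the retry. Then*

$$
\limsup_{n\to\infty}J_n\le J^* .
$$

*Proof.* In case (i), decrease $\delta$ so that $\delta\le\delta'$. Fix $\epsilon>0$, and take $n$ so large that $\bar J<\delta$ and Theorem 1 supplies $y_0,\dots,y_K$.

If $y_{k+1}$ is still unvisited when step 2 runs with $z=y_k$, then that step attaches it. In case (i) the selected edge is collision-free, and in case (ii) the retry edge is. Thus $y_{k+1}$ is in the tree by the time $y_k$ is closed.

At the start of an iteration, let $m$ be the largest index for which $y_m$ is in the tree. Then $y_m$ is open. For $m<K$ this follows from the previous paragraph, and for $m=K$ it holds because goal nodes are never closed. So the algorithm does not fail, and $c(z)\le c(y_m)$.

We claim that $c(y_m)\le m\bar J$ at all times. This is true initially. If an iteration raises $m$ to $m'$, then it attaches $y_{m'}$, and (4) gives

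$$
c(y_{m'})<c(z)+\bar J\le c(y_m)+\bar J\le(m+1)\bar J\le m'\bar J .
$$

Each completed iteration closes a node, so the algorithm stops. When it does,

$$
J_n=c(z)\le c(y_m)\le K\bar J .
$$

Apply (5), let $n\to\infty$, and then let $\epsilon\to0$. ∎

**Remark 1 (Asymptotic Optimality).** If the optimal cost is the infimum of the costs of trajectories to which Theorem 2 applies, then FMT\* is asymptotically optimal.

**Remark 2 (Verifying Clear Neighborhoods).** Let $C_0=\max_{0\le s\le T_{\max}}\|e^{-As}\|\ge1$. On an edge from $y$ to $y'$ with final burn $b$, the coasting state at time $s$ before arrival is $e^{-As}(y'-Bb)$. Hence every state $\xi$ of the edge at that time, burn segments included, satisfies

$$
\|\xi-e^{-As}y'\|\le C_0\,J(y,y'). \tag{6}
$$

By compactness, condition (i) therefore holds whenever the backward coasts of duration $T_{\max}$ from the states of $x^*$ lie in the interior of $\mathcal X_{\rm free}$.

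The alternative "(i) or (ii)" cannot simply be dropped from Theorem 2.

**Proposition 1 (Clearance Alone Is Insufficient).** *There is a problem with $d=6$, a single goal state, and a trajectory satisfying (H1) with $J^*\le0.1$, for which the following holds. For every threshold sequence allowed by (H2), there are sample sets satisfying (H2) and (H3) on which Algorithm 1 without the retry returns $J_n\ge0.19$ for all large $n$.*

The proof is in Appendix B. It covers every threshold sequence allowed in [1].

## IV. Conclusions

The performance guarantee for FMT\* under impulsive CWH dynamics follows from two facts: about $J^*/\bar J$ waypoints suffice, and the algorithm pays at most $\bar J$ for each one. Under (H1)–(H3), this proves the guarantee for the original algorithm when neighborhoods are clear, and for the algorithm with one retry in general. The sample sets in Proposition 1 are built to obstruct the planner. Whether the original algorithm can also fail on Halton samples is not settled here.

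## Appendix A: Intermediate Results for the Optimality Proof

*Proof of Lemma 1.* Let the edge have burns $a,b$ and duration $T$. Put $R=\|y'-y\|+J(y,y')$ and $p=y+Ba$. Both burn segments lie within $R$ of $y$, and $\|e^{AT}p-p\|\le R$. It remains to bound the coast when $T>0$.

Let $M(t)=\int_0^1e^{Ats}\,ds$, so that $e^{At}p-p=tM(t)Ap$. The eigenvalues of $M(t)$ are $1$ and $\int_0^1e^{\pm i\omega ts}\,ds$, and these are nonzero for $0\le t<2\pi/\omega$. Thus $M$ and $M^{-1}$ are bounded on $[0,T_{\max}]$. For $0\le t\le T$,

$$
e^{At}p-p=\frac tT\,M(t)M(T)^{-1}\left(e^{AT}p-p\right),
$$

whose norm is at most a constant times $R$. ∎

*Proof of Lemma 2.* For small $\rho>0$, choose disjoint intervals $I_1<\dots<I_N$ of positive length in $[0,L]$, with $I_i\subset[\tau_i-\rho,\tau_i+\rho]$. Let $\phi_i\ge0$ be continuous and supported in $I_i$, with integral $1$. The control $\sum_i\phi_i\Delta v_i$ has cost $J^*$, and its state at time $t$ is

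$$
e^{At}x_{\rm init}+\sum_i\Big(\int_0^t\phi_i\Big)e^{A(t-\tau_i)}B\Delta v_i+O(\rho).
$$

If $t\in I_i$, replacing $t$ by $\tau_i$ in the exponentials turns the main term into a point of the $i$th burn segment. Otherwise every weight $\int_0^t\phi_i$ is $0$ or $1$, and moving $t$ by at most $\rho$ in the exponentials gives a point of the corresponding coast. So the trajectory stays within $O(\rho)$ of $x^*$. At $t=L$ all weights equal $1$, so it ends within $O(\rho)$ of the final state of $x^*$.

By (H3), an endpoint $g$ of the required kind lies within $\rho$ of that final state. Add to the position $q(t)$ the cubic polynomial whose value and derivative vanish at $0$ and which moves the state at time $L$ to $g$. Its coefficients are $O(\rho)$. The new curve solves (1) with the continuous control $u=\ddot q-A_1q-A_2\dot q$, and both state and control change uniformly by $O(\rho)$. Taking $\rho$ small enough proves the lemma. ∎

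## Appendix B: Failure of Lazy Collision Checking under Clearance Alone

We prove Proposition 1. The idea is to keep the frontier supplied with nodes that coast to the goal for free, but through an obstacle. No constraints beyond those of Section II are imposed.

**The problem.** Take $\omega=1$ and $T_{\max}=1/2$. Let $\zeta$ and $\nu$ be the out-of-plane position and velocity, so that $\dot\zeta=\nu$ and $\dot\nu=-\zeta$ on coasts. Write $\langle\zeta,\nu\rangle$ for the state with these components and zero in-plane components. Set

$$
\Gamma(s)=\langle\cos s,-\sin s\rangle,\qquad x_{\rm init}=\Gamma(0),\qquad g=\Gamma(0.3),\qquad \mathcal X_{\rm goal}=\{g\}.
$$

The curve $\Gamma$ is a coast. The domain is the box in which $1/2\le\zeta\le2$ and the other five coordinates lie in $[-1,1]$.

Let $x^*$ follow $\Gamma$ on $[0,0.3]$, with a short three-burn in-plane excursion added. The first burn makes the in-plane position nonzero at time $0.2$. The second, at time $0.2$, aims back at the in-plane origin, and the third stops there. Such burns exist by (2). Scale the excursion so that $J^*\le0.1$ and $x^*$ stays in the interior of the box.

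This trajectory misses $\Gamma(0.2)$. Let $\mathcal X_{\rm free}$ be the box minus an open ball about $\Gamma(0.2)$, whose radius is at most $0.05$ and less than the distance from $\Gamma(0.2)$ to $x^*$. Then (H1) holds.

**A lower bound on cost.** Define

$$
F=\nu+\sqrt{\max(1-\zeta^2,0)},\qquad G=\max(F,0).
$$

Along a coast in the box, $\dot F=-\zeta F/\sqrt{1-\zeta^2}$ where $\zeta<1$, and $\dot F=-\zeta$ where $\zeta>1$. The times at which $\zeta=1$ are isolated. Hence $G$ does not increase on such coasts. A burn changes $G$ by at most its magnitude, and $G(x_{\rm init})=0$. Every tree node $p$ therefore satisfies $c(p)\ge G(p)$.

**The samples.** From now on $n$ is large. Put $h=n^{-1/6}$ and $\eta=h/C_0$, so that $\eta<\bar J/2$. Since $2\sin0.1>0.199$, for $1\le j\le\lceil0.19/\eta\rceil$ there is $s_j\in(0,0.1)$ with $2\sin s_j=j\eta$. Let *column $j$* consist of $x_{\rm init}$ and the states

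$$
\langle\cos s_j,\ \sin s_j-k\bar J/2\rangle,\qquad k=0,1,\dots,\quad k\bar J/2<j\eta .
$$

The displayed state has $G=j\eta-k\bar J/2$. Order each column by increasing $G$, so that it starts at $x_{\rm init}$ and ends at $w_j=\Gamma(-s_j)$. Consecutive values of $G$ differ by at most $\bar J/2$. If $p$ precedes $p'$ in a column, then

$$
J(p,p')\le G(p')-G(p), \tag{7}
$$

by a single burn, preceded by a coast of duration $s_j$ if $p=x_{\rm init}$.

The columns contain $O(1/(\eta\bar J))=o(n)$ states. Let $S_n$ consist of these, the goal $g$, and further free states that form an $O(h)$-net of $\mathcal X_{\rm free}$ and lie farther than $h$ from the arc $\Gamma([0.2,0.3])$. For example, take a grid whose mesh is a large constant multiple of $h$, delete the forbidden points, and pad the set to size $n$. Then (H2) and (H3) hold, and $g$ is the only sample within $h$ of the arc.

**Step 1: every edge of cost at most $\eta$ from another sample to $g$ collides.** By (6), such an edge is within $h$ of $\Gamma(0.3-s)$ at time $s$ before arrival. Its starting point is not within $h$ of the arc, so its duration exceeds $0.1$. It therefore passes within $h$ of $\Gamma(0.2)$ and enters the obstacle.

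**Step 2: every column state in the tree has $c=G$.** Column states have the form $\lambda\Gamma(\theta)$ with $\cos0.1\le\lambda\le1$ and $|\theta|\le0.1$. On their backward coasts of duration $1/2$, we have $0.8\le\zeta\le1$ and $-0.1\le\nu\le0.6$, whereas $\nu<-0.14$ on the obstacle. By (6), every edge of cost less than $\bar J$ into a column state is collision-free.

Together with (7), this shows that a column state is in the tree by the time its predecessor is closed. Consequently, at the start of any iteration:

$(\ast)$ If a column state is unvisited, then the last tree node preceding it in its column is open.

We now induct on the iterations. Suppose a column state $p'$ is attached while $z$ is being expanded, and let $p$ be the open node given by $(\ast)$. By (4) and the induction hypothesis,

$$
G(p')\le c(p')<c(z)+\bar J\le c(p)+\bar J=G(p)+\bar J .
$$

By (7), $p$ was a candidate parent. Hence $c(p')\le c(p)+J(p,p')\le G(p')$, as required.

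**Step 3: $g$ is not attached while $c(z)<0.19$.** In the first iteration the only candidate parent is $x_{\rm init}$. Its edge to $g$ has zero cost and collides by Step 1.

Consider a later iteration with $c(z)<0.19$, and choose $j$ with $c(z)<j\eta\le c(z)+\eta$. We show that $w_j$ is open.

- A new node costs at least as much as its open parent, so nodes are closed in nondecreasing order of cost. Since $G(w_j)=j\eta>c(z)$, the node $w_j$ is not closed.
- If $w_j$ were unvisited, $(\ast)$ would give an open node $p$ preceding it. As $x_{\rm init}$ is closed, $p\ne x_{\rm init}$. Step 2 would then give $c(p)\le j\eta-\bar J/2<c(z)$, contradicting the choice of $z$.

Moreover, $J(w_j,g)=0$, because $s_j+0.3<T_{\max}$. Any parent $p$ selected for $g$ in this iteration thus satisfies

$$
c(z)+J(p,g)\le c(p)+J(p,g)\le c(w_j)=j\eta\le c(z)+\eta .
$$

Its edge costs at most $\eta$ and is rejected by Step 1.

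Hence $g$ is attached, if at all, only when $c(z)\ge0.19$. It follows that $J_n\ge0.19$. ∎
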